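# Model-Free Error Bounds for Penalized Blind Kriging

Claude

*Autonomous unpublished manuscript*

*Abstract:* Penalized blind kriging chooses a trend and a correlation function by a Gaussian likelihood, although the code being emulated is deterministic. We show that the fitted model controls the prediction error even so. The results hold for every response function, input distribution and type of correlation function, provided that the $N$ design points are independent and the complexity of the selection is small relative to $N$. First, apart from a selection term, $t$ times an error bar built from the maximum likelihood variance misses at most a fraction $(2+o(1))t^{-2}\log t$ of the input space. The constant 2 is best possible. Second, up to an explicit correction, the geometric mean of the absolute prediction error is at most $2\exp(-L/N)$, where $L$ is the attained log-likelihood. Both statements allow the trend to be selected from exponentially many candidates. For Matérn correlations, with variables selected in both the mean and the process, the usual intervals are valid after inflation by a constant and the predictor attains the optimal rate.

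*Key words and phrases:* Computer model, coverage, Gaussian process model, oracle inequality, post-selection inference, variable selection.

## 1. Introduction

An expensive computer code is usually studied through an emulator fitted to a limited number of runs. The standard emulator is kriging (Sacks et al. (1989)), which treats the output as a trend plus a Gaussian process. It supplies a prediction, an error bar, and a likelihood for comparing models. The code, however, is a fixed function that need not resemble a Gaussian sample path.

Blind kriging (Joseph, Hung, and Sudjianto (2008)) lets the data choose the trend. Hung (2011) made this choice by penalized likelihood, and a related idea underlies polynomial chaos kriging (Schöbi, Sudret, and Wiart (2015)). The purpose of Hung's *penalized blind kriging* (PBK) is better prediction, but its theory concerns the parameters. That theory assumes the Gaussian model, a lattice design, and information of order $N$ about the trend coefficients. On a fixed domain the last condition fails for smooth trends (Stein (1999); Wang, Tuo, and Wu (2020)). Two questions are therefore left open. Why should a fit with a high likelihood predict well? Can its error bars be trusted when the same runs have chosen the trend, the correlation and the variance?

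The existing answers for deterministic functions are partial. Karvonen et al. (2020) fixed the correlation function and estimated only the variance. For functions in the associated Hilbert space, and for certain rougher Sobolev functions, they showed that the intervals are too short by a factor of at most about $\sqrt N$. Wang (2021) showed that these intervals fail a worst-case $L_p$ criterion of reliability, and remarked that the coverage rate used in practice is hard to analyze. Teckentrup (2020) and Wynne, Briol, and Girolami (2021) gave convergence rates for Sobolev functions when the estimated parameters stay in a suitable range. Karvonen (2023) bounded the estimated smoothness. For noisy data, the likelihood is known to control the cumulative loss of sequential prediction (Seeger, Kakade, and Foster (2008)), but this does not bound the error of the final interpolant. Conformal prediction (Vovk, Gammerman, and Shafer (2005)) gives model-free coverage, but it calibrates the width by holding out data or by refitting.

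We answer both questions without any assumption on the response. An inflation factor that does not grow with $N$ gives coverage on any prescribed fraction of the input space, and we find its exact growth as that fraction tends to one. The likelihood itself is an out-of-sample error bound with a universal constant. The results also cover simultaneous selection in the mean and in the Gaussian process, the extension proposed at the end of Hung (2011).

The proofs use Rademacher averages (Bartlett and Mendelson (2002)), Gaussian PAC-Bayes bounds (Langford and Shawe-Taylor (2002)), and sample compression (Littlestone and Warmuth (1986)). Norm-based bounds for interpolants appear in Srebro, Sridharan, and Tewari (2010) and, for Gaussian features, in Koehler et al. (2021). The order $t^{-2}\log t$ is familiar from margin bounds (Grønlund, Kamma, and Larsen (2020)). The new step is to apply such bounds to the process *conditioned on the first $n$ runs*, uniformly over unbounded trends. The kriging variance then appears as the scale of the error, and averaging over $n$ produces exactly the determinant in the likelihood.

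Section 2 fixes the notation. Coverage is treated in Section 3, the likelihood bound in Section 4, and Matérn correlations in Section 5. Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Penalized Blind Kriging for a Fixed Function

### 2.1. Kriging preliminaries

Let $\mu$ be a probability measure on an input space $\mathcal X$. The response $y$ and the candidates $f=(1,f_1,\dots,f_p)'$ are arbitrary measurable functions. The outputs at $x_1,\dots,x_N$, $N\ge2$, form the vector $\mathbf y$, and $F=(f(x_1),\dots,f(x_N))'$.

A correlation function is a measurable positive semidefinite kernel $\psi$ with $\psi(x,x)=1$. It need not be stationary and may include a nugget. Write $\Psi=(\psi(x_i,x_j))$ and $\psi(x)=(\psi(x,x_i))$. Given $\beta$ and $\psi$, the predictor and the maximum likelihood variance are

$$
\hat y(x)=f(x)'\beta+\psi(x)'\Psi^{-1}(\mathbf y-F\beta),\qquad
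\hat\sigma^2=\frac1N(\mathbf y-F\beta)'\Psi^{-1}(\mathbf y-F\beta). \tag{2.1}
$$

In the normalization of Hung (2011), the log-likelihood at $\hat\sigma^2$ is

$$
L=-\tfrac12\left[N\log\hat\sigma^2+\log\det\Psi+N\right]. \tag{2.2}
$$

Let $s_n^2(x)$ be the conditional variance at $x$ of a Gaussian process with covariance $\psi$, given its values at $x_1,\dots,x_n$. Then $1=s_0\ge s_1\ge\dots\ge s_N$ and

$$
\det\Psi=\prod_{n=0}^{N-1}s_n^2(x_{n+1}). \tag{2.3}
$$

Let $H_\psi$ be the reproducing kernel Hilbert space of $\psi$. We use two standard facts (Wendland (2005)). The second term of $\hat y$ is the interpolant of $y-f'\beta$ with least norm in $H_\psi$, and its squared norm is $N\hat\sigma^2$. Also, $s_n(x)$ is the largest value at $x$ of a function in the unit ball of $H_\psi$ that vanishes at $x_1,\dots,x_n$.

### 2.2. Fits

Fix a family $\mathcal P$ of correlation functions and an integer $q\ge0$. Call $(\beta,\psi)$ *admissible* if $\psi\in\mathcal P$ and at most $q$ of $\beta_1,\dots,\beta_p$ are nonzero. PBK maximizes

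$$
L-\operatorname{pen}(\beta),\qquad \operatorname{pen}(\beta)=\sum_{j=1}^pP_\lambda(|\beta_j|)\ge0. \tag{2.4}
$$

A *fit* is any measurable rule that chooses an admissible pair from the data. It may be a global or local maximizer of (2.4), an early iterate of Hung's algorithm, or the result of forward selection. Its tuning parameters may depend on the data. If a procedure sometimes selects more than $q$ terms, our conclusions apply on the event that it does not.

From now on, $\hat y,\hat\sigma,s_n,\Psi$ and $L$ refer to the fitted pair. The prediction error is $\Delta(x)=|y(x)-\hat y(x)|$.

## 3. Coverage Properties

**Assumption 1.** The design points are independent with distribution $\mu$.

**Assumption 2.** Let $\varepsilon=N^{-3}$. There is a subset $\mathcal P_0\subset\mathcal P$ of size $K<\infty$ such that every $\psi\in\mathcal P$ has a $\tilde\psi\in\mathcal P_0$ with

$$
e^{-\varepsilon}\tilde\psi\preceq\psi\preceq e^{\varepsilon}\tilde\psi
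$$

as matrices on every set of $N+1$ points. Each member of $\mathcal P_0$ is almost surely nonsingular on $N+1$ independent draws from $\mu$.

Apart from nonsingularity, Assumption 2 only measures the size of the family. When $\mu$ has a density on $\mathbb R^m$, it covers the following cases.

* Any finite list of strictly positive definite correlation functions is allowed.
* Take Hung's correlation $\exp(-\sum_j\theta_j|h_j|)$, or a Matérn correlation of given smoothness. Let between 1 and $d$ of the $\theta_j$ be nonzero, with values in $[e^{-N},e^N]$. The log spectral density of the active coordinates has bounded derivatives in $\log\theta_j$, uniformly in the frequency. A grid in $\log\theta$ therefore gives $\log K=O(d\log(mN))$.
* Take any family that is indexed by $[0,1]^d$, is $A$-Lipschitz in the index with $A\ge1$, and has a nugget of at least $\tau$. Its matrices at distinct points dominate $\tau I$, so a grid gives $\log K=O(d\log(AN/\tau))$. This includes Gaussian correlations.

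For $0<\delta<1$, the complexity of the selection is

$$
\Gamma=(q+2)\log\{(p+1)N\}+\log K+\log(1/\delta). \tag{3.1}
$$

For $0\le n<N$, define the error bar and the standardized error by

$$
w_n(x)=\hat\sigma\,s_n(x)\sqrt{\frac N{N-n}},\qquad z_n(x)=\frac{\Delta(x)}{w_n(x)}, \tag{3.2}
$$

with $0/0=0$ and $a/0=\infty$ for $a>0$. No runs are held out: the selection, $\hat y$ and $\hat\sigma$ use all the data. For $n=N/2$, the bar is $\sqrt2\,\hat\sigma$ times the kriging standard deviation of half the design.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Under Assumptions 1 and 2, fix any fit, any $0\le n<N$ and any $t\ge4$. With probability at least $1-\delta$,*

(i) $\displaystyle\int\min(z_n,T)\,d\mu\le2+CT\sqrt{\frac\Gamma{N-n}}$ *for all $T\ge1$,*

(ii) $\displaystyle\mu\{z_n>t\}\le\frac{2\log t+C(\log t)^{3/4}}{t^2}+\frac{C\,\Gamma}{N-n}.$

There is no condition on the smoothness of $y$, the size of the coefficients, or the collinearity of the candidates. By conditioning, the theorem also applies when $y$ is random and independent of the design.

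If the error bar were a true standard deviation, Chebyshev's inequality would give $t^{-2}$ in (ii). The next result shows that both the logarithm and its coefficient are needed, even for ordinary kriging with no selection.

**Theorem 2.** *Let $\mu$ be uniform on $[-1,1]$ and $y(x)=\operatorname{sign}(x)$. For $0<\alpha<1$, put*

$$
t_\alpha^2=\frac{\log(1/\alpha)}{\alpha(1-\alpha)}.
$$

*There are nonrandom, strictly positive definite correlation functions $\psi^{(N)}$ such that, under Assumption 1, ordinary kriging with the maximum likelihood mean and variance satisfies $\mu\{z_0>t\}\ge\alpha-o_P(1)$ as $N\to\infty$, for every $t<t_\alpha$.*

As $\alpha\to0$, we have $\alpha\sim2t_\alpha^{-2}\log t_\alpha$. Thus, when $\Gamma/(N-n)\to0$, the smallest multiplier of (3.2) that always gives coverage $1-\alpha$ is

$$
(1+o(1))\sqrt{\alpha^{-1}\log(1/\alpha)}\qquad(\alpha\to0).
$$

A selection term is also necessary. Let the $f_j$ be indicators of independent events, each of which misses the design with probability $2q/p<1$. With probability at least $1/2$, at least $q$ of them do so. Giving $q$ such candidates large coefficients changes neither $L$ nor $\hat\sigma$. It spoils the prediction on a set of measure $1-(2q/p)^{q/N}$, which has order $\min\{1,q\log(p/2q)/N\}$.

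Nor can $w_n$ be replaced in general by the usual bar $\hat\sigma s_N$. If $\psi$ has rank $N$ apart from a negligible nugget, then $s_N$ can be negligible whatever $y$ is. Section 5 shows that the replacement is valid for Matérn correlations.

## 4. The Likelihood as an Error Bound

Define

$$
\mathcal E=\exp(-L/N)=\sqrt e\,\hat\sigma\,(\det\Psi)^{1/(2N)}. \tag{4.1}
$$

This number has the units of the response. We compare it with the geometric mean of the error, capped at a level $B>0$:

$$
G_B=\exp\int\log\min(\Delta,B)\,d\mu.
$$

Thus $\log_{10}(B/G_B)$ is the average number of correct digits, relative to the scale $B$, at a new input.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and fix any fit and any $0<\tau\le1$. Let $\gamma=C\sqrt{\Gamma/N}$ for a suitable absolute constant $C$, and suppose $\gamma\le1/2$. With probability at least $1-\delta$, if the smallest eigenvalue of $\Psi$ is at least $\tau$, then for all $B>0$,*

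$$
G_B\le2\,\mathcal E^{1-\gamma}\,(eB/\tau)^\gamma. \tag{4.2}
$$

In particular, if $B/(\tau\mathcal E)$ is bounded by a power of $N$ and $\Gamma=o(N/\log^2N)$, then

$$
G_B\le(2+o(1))\exp(-L/N).
$$

Maximizing the likelihood therefore minimizes a valid bound on the out-of-sample error, however badly the Gaussian model describes $y$. The factor 2 cannot be lowered below $e^{-1/2}$. Indeed, a pure nugget correlation with $\beta=0$ and $|y|\equiv1$ gives $G_1=1$ and $\mathcal E=\sqrt e$.

An oracle inequality follows. Let $\mathcal X\subset\mathbb R^m$ be compact and let $\mu$ have no atoms. Fix an admissible pair $(\beta^*,\psi^*)$ with $\psi^*=\psi^c+\tau^*1\{x=x'\}$, where $\tau^*\ge0$. Here $\psi^c$ is a continuous kernel with eigenvalues $a_1\ge a_2\ge\cdots$ on $L_2(\mu)$. Put

$$
R_N=\inf_{b>0}\ \sqrt b\,\exp\Big\{\frac1{2N}\Big[\frac{\tau^*}b+\sum_j\log\Big(1+\frac{a_j}b\Big)\Big]\Big\}.
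$$

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $y-f'\beta^*\in H_{\psi^c}$, and the fit makes (2.4) at least as large as $(\beta^*,\psi^*)$ does. With probability at least $1-\delta$,*

$$
\mathcal E\le\|y-f'\beta^*\|_{H_{\psi^c}}\,R_N\exp\Big\{\frac{\operatorname{pen}(\beta^*)+\log(eN/\delta)}N\Big\}. \tag{4.3}
$$

*Hence Theorem 3 holds, with probability at least $1-2\delta$, when $\mathcal E$ is replaced by the right side of (4.3).*

If $a_j\asymp j^{-2r}$ with $r>1/2$ and $\tau^*\le N^{1-2r}$, the choice $b=N^{-2r}$ gives $R_N=O(N^{-r})$. This is the order of $\sqrt{a_{N+1}}$, the least worst-case $L_2$ error on the unit ball of $H_{\psi^c}$ from any $N$ linear measurements.

Hung's Lasso tuning has $\lambda=o(N)$, so for bounded $\|\beta^*\|_1$ and fixed $\delta$ the last factor in (4.3) tends to one. The global PBK maximizer then inherits the guarantee of the best such trend and correlation function, without having to identify either. Taking $\beta^*$ to be an intercept shows that the guarantee for ordinary kriging is retained.

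## 5. Selection in Both the Mean and the Process

Let $\mu$ be uniform on $[0,1]^m$, and let $M_\nu$ be the Matérn correlation whose spectral density on $\mathbb R^d$ is proportional to $(1+|\omega|^2)^{-\nu-d/2}$. Let $\mathcal P$ consist of the functions

$$
\psi(x,x')=M_\nu\Big(\Big\{\sum_{j=1}^m\theta_j^2\,(x^{(j)}-x'^{(j)})^2\Big\}^{1/2}\Big). \tag{5.1}
$$

Between 1 and $d_0$ of the $\theta_j$ are nonzero, with values in $[e^{-N},e^N]$. The smoothness $\nu$ ranges over a list of at most $N$ values in $[1/2,\nu_0]$.

**Theorem 4.** *For $0<\alpha<1$ there are constants $c,C>0$, depending only on $\alpha,d_0,\nu_0$, with the following property. Suppose Assumption 1 holds and*

$$
(q+2)\log\{(p+1)N\}+\log m\le cN. \tag{5.2}
$$

*For every response $y$ and every fit, with probability at least $1-3e^{-cN}$,*

(i) $\mu\{\Delta>C\hat\sigma s_N\}\le\alpha$,

(ii) $\mu\{\Delta>C\exp(-L/N)\}\le\alpha$.

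*Suppose further that the fit maximizes (2.4) over admissible pairs and that $y=f'\beta^*+g$. Here $\beta^*$ has at most $q$ nonzero coefficients besides the intercept, and $g$ depends on $d\le d_0$ inputs and lies in the Sobolev space $H^{\nu+d/2}([0,1]^d)$ for a listed $\nu$. Then, with probability at least $1-4e^{-cN}$,*

(iii) $\mu\big\{\Delta>C'e^{\operatorname{pen}(\beta^*)/N}\,\|g\|_{H^{\nu+d/2}}\,N^{-\nu/d-1/2}\big\}\le\alpha$,

*where $C'$ depends only on $C,\nu,d$.*

Part (i) concerns the usual plug-in interval, with the trend, the active inputs, the length scales and the smoothness all estimated.

The rate in (iii) is optimal for small $\alpha$, even if the trend and the active inputs are known. To see this, cut $[0,1]^d$ into about $2N$ equal cubes and put a smooth bump of height proportional to $N^{-\nu/d-1/2}$ in each cube without a design point. The sum has bounded Sobolev norm and gives the same data as its negative. Any predictor misses one of the two by that order on a fixed fraction of the domain.

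Krieg and Sonnleitner (2024) showed that random points attain this rate for a given Sobolev class. Under (5.2), selecting the trend, the inputs and the smoothness by likelihood costs only a constant factor in each fixed quantile of the error. In contrast to regression with noise, no term of order $\sqrt{q\log p/N}$ is added to the error.

## 6. Discussion

The likelihood and the variance estimate of a kriging fit keep their meaning for prediction without the Gaussian model. Since Theorems 1 and 3 apply to every fit, they can be used on the output of an algorithm that has reached only a local optimum.

The results have limits. They do not bound the root mean square prediction error, and no model-free result can, because $y$ may be enormous on a set that the design is unlikely to visit. They do not assert that the selected variables are the correct ones. The design points must be independent, so Latin hypercubes are not covered. The constants in the remainder terms have not been optimized. We do not know the best factor in (4.2), or whether $t_\alpha$ is the exact critical value for each fixed $\alpha$.

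## Appendix

Two lemmas lead to Theorem 1. Until Lemma 3, $C$ denotes absolute constants that may change from line to line.

**Lemma 1.** *Let $\psi$ and $\tilde\psi$ be as in Assumption 2. Mark with a tilde the quantities computed from $\tilde\psi$ and the same $\beta$. Then $\hat\sigma$ and $s_n$ are within a factor $e^{\varepsilon/2}$ of $\tilde\sigma$ and $\tilde s_n$, respectively. Moreover, $z_n\le e^\varepsilon(\tilde z_n+2/N)$ wherever $s_N>0$.*

**Proof of Lemma 1.** Inversion reverses the matrix order, and $s_n^2(x)$ is a minimum of quadratic forms in the correlation matrix. This gives the first claim.

Append the observation $(x,\xi)$ to the data. By block inversion, the quadratic form $N\hat\sigma^2$ becomes $N\hat\sigma^2+\{\xi-\hat y(x)\}^2/s_N^2(x)$, and the same holds for $\tilde\psi$. Taking $\xi=\hat y(x)$ and comparing the two forms gives

$$
N\tilde\sigma^2+\frac{\{\hat y(x)-\tilde y(x)\}^2}{\tilde s_N^2(x)}\le e^\varepsilon N\hat\sigma^2\le e^{2\varepsilon}N\tilde\sigma^2.
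$$

Since $e^{2\varepsilon}-1\le4N^{-3}$, we get $|\hat y-\tilde y|\le2\tilde\sigma\tilde s_N/N\le2\tilde w_n/N$. The second claim follows. ∎

**Lemma 2.** *Fix a correlation function $\kappa$ and a measurable $u:\mathcal X\to\mathbb R\cup\{\infty\}$. Let $\xi_1,\dots,\xi_l$ be independent with law $\mu$, let $g\in H_\kappa$ depend measurably on them, and put $h=|u+g|$. For $k\ge l$ and $\epsilon_0>0$, let $\mathcal A$ be the event that $\|g\|^2\le k$ and $h(\xi_i)\le\epsilon_0$ for all $i$. For fixed $\Lambda,T>0$ and $t\ge3$, each of the following fails on $\mathcal A$ with probability at most $e^{-\Lambda}$:*

$$
\int\min(h,T)\,d\mu\le\epsilon_0+2\sqrt{k/l}+T\sqrt{\Lambda/(2l)}, \tag{A.1}
$$

$$
\mu\{h>t+\epsilon_0\}\le\frac kl\cdot\frac{2\log t+C(\log t)^{3/4}}{t^2}+\frac{C\Lambda}l. \tag{A.2}
$$

**Proof of Lemma 2.** Suppose first that $\mu$ has finite support.

For (A.1), let $V$ be the supremum over $\|g\|^2\le k$ of the integral of $\min(|u+g|,T)$ minus its sample mean. Each map $v\mapsto\min(|u(\xi_i)+v|,T)$ is 1-Lipschitz. Let $\varsigma_i$ be independent random signs. The contraction principle says that applying 1-Lipschitz maps to the coordinates of a set of vectors $v$ does not increase $E\sup_v\sum_i\varsigma_iv_i$ (Shalev-Shwartz and Ben-David (2014, Lemma 26.9)). Together with symmetrization, it gives

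$$
EV\le\frac2l\,E\sup_{\|g\|^2\le k}\sum_i\varsigma_ig(\xi_i)=\frac{2\sqrt k}l\,E\Big\|\sum_i\varsigma_i\kappa(\cdot,\xi_i)\Big\|\le2\sqrt{k/l}.
$$

Changing one point changes $V$ by at most $T/l$. The bounded differences inequality now gives (A.1).

For (A.2), set

$$
c_1=2(\log t)^{1/2},\qquad c_2=(\log t)^{1/4},\qquad b=(\log t)^{1/2},\qquad \eta=\frac t{c_1+c_2}.
$$

For a function $G$, let $P(G)$ be the measure of $\{|u+G|>\eta c_1+\epsilon_0\}$, and let $S(G)$ count the $\xi_i$ in this set. Put

$$
U(G)=l(1-e^{-b})P(G)-bS(G).
$$

For fixed $G$ the count is binomial, so $Ee^{U(G)}\le1$.

Let $W$ be a centered Gaussian vector on the support of $\mu$ with covariance $\kappa$, independent of the sample. By Fubini's theorem and Markov's inequality, $E_We^{U(\eta W)}\le e^\Lambda$ with probability at least $1-e^{-\Lambda}$. The Kullback–Leibler divergence of the law of $g+\eta W$ from that of $\eta W$ is at most $\|g\|^2/(2\eta^2)$. The entropy inequality $E_QU\le\mathrm{KL}(Q\|Q_0)+\log E_{Q_0}e^U$ then yields, on $\mathcal A$,

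$$
E_WU(g+\eta W)\le\frac k{2\eta^2}+\Lambda.
$$

Each $W(x)$ is standard normal, with distribution function $\Phi$. Hence, on $\mathcal A$,

$$
E_WS(g+\eta W)\le le^{-c_1^2/2}=lt^{-2},\qquad E_WP(g+\eta W)\ge\Phi(c_2)\,\mu\{h>t+\epsilon_0\}.
$$

Therefore

$$
(1-e^{-b})\,\Phi(c_2)\,\mu\{h>t+\epsilon_0\}\le\frac b{t^2}+\frac kl\cdot\frac{(c_1+c_2)^2}{2t^2}+\frac\Lambda l.
$$

The reciprocal of $(1-e^{-b})\Phi(c_2)$ is at most $1+C(\log t)^{-1/4}$, and (A.2) follows.

For general $\mu$, draw a pool of $M$ independent points from $\mu$ and sample $\xi_1,\dots,\xi_l$ from the pool with replacement. Given the pool, the lemma holds for its empirical measure. With probability tending to one as $M\to\infty$, no index is repeated. In that case the sample has law $\mu^l$ and the rest of the pool is independent of it. The empirical integrals in (A.1) and (A.2) then differ from the $\mu$-integrals by $o_P(1)$. The failure events are strict inequalities, so the probability bounds pass to the limit. ∎

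**Proof of Theorem 1.** Put $k=N-n$ and $D=q+2$. Both claims are trivial, for large $C$, unless $\Gamma/k$ is below a small absolute constant. We may thus assume $N\ge5$ and $D\le\Gamma\le k/2$.

*Step 1: Conditioning.* Suppose first that the fitted $\psi$ belongs to $\mathcal P_0$. Replace $\hat\sigma$ in $w_n$ by $\max(\hat\sigma,\eta_0)$, where $\eta_0>0$ is fixed.

Let $I_n$ denote minimum norm interpolation at $x_1,\dots,x_n$, with $I_0=0$. Let $\psi_n$ be the conditional covariance given these points. It is the reproducing kernel of the functions in $H_\psi$ that vanish there. Almost surely $\{s_n>0\}$ has full measure, and on this set we define

$$
\kappa(x,x')=\frac{\psi_n(x,x')}{s_n(x)s_n(x')}.
$$

With $r=y-f'\beta$ for the fitted $\beta$, we have $z_n=|v+g|$, where

$$
v=\frac{r-I_nr}{w_n},\qquad g=-\frac{I_Nr-I_nr}{w_n}.
$$

The function $I_Nr-I_nr$ is the orthogonal projection of $I_Nr$ on $H_{\psi_n}$, so its squared norm is at most $N\hat\sigma^2$. Division by $s_n$ maps $H_{\psi_n}$ into $H_\kappa$ without increasing norms. Hence

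$$
\|g\|_{H_\kappa}^2\le k,\qquad v(x_i)=-g(x_i)\in[-\sqrt k,\sqrt k]\quad(n<i\le N). \tag{A.3}
$$

*Step 2: Compressing the trend.* Let $S$ consist of the intercept and the selected terms. Let $\mathbf b(x)$ be the vector with entries $(y-I_ny)(x)/s_n(x)$ and $(f_j-I_nf_j)(x)/s_n(x)$, $j\in S$. It has at most $D$ entries, and $v(x)$ is a linear function of $\mathbf b(x)$.

From the vectors $\mathbf b(x_i)$, $i>n$, choose a basis $\{\mathbf b(x_j):j\in J\}$ of their span that has the largest volume. Let $\mathcal X_J$ be the set of $x$ for which

$$
\mathbf b(x)=\sum_{j\in J}c_j(x)\,\mathbf b(x_j)\quad\text{with all }|c_j(x)|\le1.
$$

By Cramer's rule and maximality, $\mathcal X_J$ contains $x_{n+1},\dots,x_N$.

For $j\in J$, round $v(x_j)$ toward zero to a multiple $v_j$ of $N^{-2}$. Define $u=\sum_{j\in J}c_jv_j$ on $\mathcal X_J$, and $u=\infty$ elsewhere. Then $|u-v|\le1/N$ on $\mathcal X_J$. Thus $h=|u+g|$ satisfies

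$$
h(x_i)\le1/N\quad(n<i\le N),\qquad z_n\le h+1/N. \tag{A.4}
$$

*Step 3: A union bound.* Call $(\psi,S,J,(v_j)_{j\in J})$ the label of the fit. By (A.3), the number of possible labels is at most

$$
K(p+1)^q(N+1)^D(3N^3)^D.
$$

For a fixed label, $\kappa$ and $u$ are determined by $x_1,\dots,x_n$ and the $x_j$, $j\in J$. Here we put $u\equiv\infty$ if the vectors $\mathbf b(x_j)$, $j\in J$, are dependent. Conditionally on these points, the other $l=k-|J|$ design points are independent with law $\mu$.

Apply Lemma 2 to those $l$ points with $\epsilon_0=1/N$, setting $g=0$ whenever the fit has a different label. By (A.3) and (A.4), $\mathcal A$ occurs for the label of the fit. Use (A.1) for $T=1,\dots,N$, and use (A.2) at the threshold $\min(t,N)-1$. For some $\Lambda\le C\Gamma$, the total failure probability over all labels and all these inequalities is at most $\delta$.

Note that $k/l\le1+2\Gamma/k$. With (A.4), we obtain (i) for $T=1,\dots,N$. We also obtain the bound in (ii) for $\mu\{z_n>\min(t,N)-1+2/N\}$. Here the shift of the threshold by 1 is absorbed by the term $C(\log t)^{3/4}$. When $t>N$, the first term of (A.2) is absorbed by $C\Gamma/k$.

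As $\eta_0\downarrow0$, the standardized errors and the failure events increase. By monotone convergence, the same bounds hold with $\hat\sigma$ itself.

For a general fit, apply these bounds to $(\beta,\tilde\psi)$ and use Lemma 1. In (i), the resulting change is $O(T/N)$. In (ii), $z_n>t$ implies $\tilde z_n>\min(t,N)-1+2/N$, because $N\ge5$. Finally, (i) extends to real $T\le N$ by rounding up, and to $T>N$ by $\min(z,T)\le(T/N)\min(z,N)$. ∎

**Proof of Theorem 2.** Choose integers $M$ with $N/M\to\log(1/\alpha)$. Partition $[-1,1]$ into $M$ cells of equal measure according to the value of $|x|$. Let $\psi^\circ(x,x')$ equal $y(x)y(x')$ when $x$ and $x'$ share a cell, and $-y(x)y(x')/(M-1)$ otherwise. We take $\operatorname{sign}(0)=1$.

The space $H_{\psi^\circ}$ consists of the functions equal to $v_j\,y(x)$ on cell $j$, where $\sum_jv_j=0$. The squared norm is $(1-1/M)\sum_jv_j^2$.

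Let $a$ be the fraction of empty cells. Its mean is $(1-1/M)^N$, so $a\to\alpha$ in probability by the bounded differences inequality. Similarly, with probability tending to one, some cell contains design points of both signs. Work on that event, with $0<a<1$.

The minimum norm interpolant of $y$ has $v_j=1$ on the occupied cells and $v_j=-(1-a)/a$ on the empty ones. Its squared norm is $(M-1)(1-a)/a$, and its error on the empty cells is $1/a$.

Now take $\psi=(1-\tau)\psi^\circ+\tau1\{x=x'\}$ and let $\tau\downarrow0$ with the design fixed. The vectors $\mathbf y$ and $\psi^\circ(x)$ lie in the range of $\Psi^\circ$, whereas $\mathbf 1$ does not. The estimated mean $\mathbf 1'\Psi^{-1}\mathbf y/\mathbf 1'\Psi^{-1}\mathbf 1$ is therefore $O(\tau)$. It follows that $\hat y$ converges, uniformly off the design, to the interpolant above, and that $N\hat\sigma^2$ converges to its squared norm. On the empty cells,

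$$
z_0^2\longrightarrow\frac N{(M-1)\,a(1-a)}.
$$

The right side tends to $t_\alpha^2$ in probability as $N\to\infty$. Choosing a nonrandom $\tau=\tau_N$ small enough completes the proof. ∎

**Proof of Theorem 3.** Apply Theorem 1(i) for every $n$, with $\delta/(2N)$ in place of $\delta$. This at most doubles $\Gamma$. With probability at least $1-\delta/2$,

$$
\int\min(z_n/2,T)\,d\mu\le1+\gamma_nT\quad(T\ge1,\ 0\le n<N),\qquad\gamma_n=C\sqrt{\frac\Gamma{N-n}}. \tag{A.5}
$$

If $\hat\sigma=0$, letting $T\to\infty$ gives $\mu\{\Delta>0\}\le\gamma_0<1$, so $G_B=0$. If $\mathcal E\ge B$, then (4.2) follows from $G_B\le B$. We may thus assume $0<\mathcal E<B$.

Put $\bar s_n=\max(s_n,\sqrt\tau)$, and let $\bar w_n$ be $w_n$ with $\bar s_n$ in place of $s_n$. Put $T^*=B/(\mathcal E\sqrt\tau)\ge1$. Since $\det\Psi\le1$, we have $\mathcal E\le2\hat\sigma$, and so

$$
\frac{\min(\Delta,B)}{2\bar w_n}\le\min(z_n/2,T^*).
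$$

For $v\ge0$,

$$
1+\log\min(v,T^*)\le\int_1^{T^*}\frac{\min(v,T)}{T^2}\,dT+\frac{\min(v,T^*)}{T^*}.
$$

Indeed, equality holds for $v\ge1$, and the right side equals $v$ for $v<1$. Substitute $v=z_n/2$, integrate, and use (A.5). This gives

$$
\log G_B\le\log(2\hat\sigma)+\int\log\bar s_n\,d\mu+\frac12\log\frac N{N-n}+\gamma_n(1+\log T^*). \tag{A.6}
$$

We average (A.6) over $n=0,\dots,N-1$. The third term averages to $(2N)^{-1}\log(N^N/N!)\le1/2$. The average of $\gamma_n$ is at most $C\sqrt{\Gamma/N}$.

It remains to treat the second term. For a fixed member of $\mathcal P_0$, the variables $\int\log\bar s_n\,d\mu-\log\bar s_n(x_{n+1})$ are martingale differences. Each has a conditional range of length at most $\frac12\log(1/\tau)$. Apply the Azuma–Hoeffding inequality, take a union bound over $\mathcal P_0$, and pass to the fitted $\psi$ by Lemma 1. With probability at least $1-\delta/2$,

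$$
\frac1N\sum_n\int\log\bar s_n\,d\mu\le\frac1N\sum_n\log\bar s_n(x_{n+1})+\sqrt{\frac\Gamma N}\log\frac1\tau+\varepsilon.
$$

If $\Psi\succeq\tau I$, then $s_n^2(x_{n+1})\ge\tau$ for all $n$. By (2.3), the first term on the right is then $(2N)^{-1}\log\det\Psi$. Combining these estimates with (4.1) gives

$$
\log G_B\le\log(2\mathcal E)+C\sqrt{\frac\Gamma N}\,\log\frac{eB}{\tau\mathcal E},
$$

which is (4.2). ∎

**Proof of Corollary 1.** Let $\mathcal E^*$ and $\Psi^*$ be computed from $(\beta^*,\psi^*)$. The penalty is nonnegative, so $\mathcal E\le\mathcal E^*e^{\operatorname{pen}(\beta^*)/N}$. A nugget can only decrease the quadratic form in (2.1). The minimum norm property therefore gives

$$
(\mathcal E^*)^2\le\frac eN\,\|y-f'\beta^*\|_{H_{\psi^c}}^2\,(\det\Psi^*)^{1/N}.
$$

By Mercer's theorem and the Cauchy–Binet formula, the expected determinant of $\psi^c$ at $i$ independent points is $i!$ times the $i$th elementary symmetric function of the $a_j$. Expanding $\det\Psi^*$ in principal minors shows that $E\det\Psi^*/N!$ is the coefficient of $\zeta^N$ in

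$$
e^{\tau^*\zeta}\prod_j(1+a_j\zeta).
$$

All coefficients are nonnegative, so evaluation at $\zeta=1/b$ gives $E\det\Psi^*\le N!\,R_N^{2N}$. Markov's inequality and $N!\le eN(N/e)^N$ now give (4.3). ∎

The last lemma shows that the Matérn kriging variance has a single typical size, uniformly in the length scales.

**Lemma 3.** *Let $n=\lfloor N/2\rfloor$. There are $c_1,C_1>0$, depending only on $\alpha,d_0,\nu_0$, with the following property. For $N\ge C_1$ and each fixed $\psi$ in (5.1), there is a nonrandom $\rho>0$ such that*

(a) *$\mu\{s_N<\rho/C_1\}\le\alpha/4$ for every design,*

(b) *$(\det\Psi)^{1/(2N)}\ge\rho/C_1$ with probability at least $1-2^{-N}$,*

(c) *$\mu\{s_n>C_1\rho\}\le\alpha/4$ with probability at least $1-e^{-c_1N}$.*

**Proof of Lemma 3.** Constants here depend only on $\alpha,d_0,\nu_0$. Keep only the $d$ active coordinates, and put

$$
V(r)=\prod_j\max(1,\theta_j/r).
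$$

This function is continuous and is strictly decreasing where it exceeds 1. Also,

$$
V(tr)\ge V(r)/t\quad\text{if }V(r)>1\text{ and }0<t\le1. \tag{A.7}
$$

Define $r_0$ by $V(r_0)=N$, and let $\rho=\min(1,r_0)^\nu$.

For $0\le i\le N$, let $\delta_i(x)$ be the distance from $x$ to $\{x_1,\dots,x_i\}$ in the norm $\max_j\theta_j|h_j|$, with $\delta_0=\infty$. Put $U_i=\min(1,\delta_i/r_0)$. For $t\le1/2$, a union bound and (A.7) give

$$
\mu\{U_i\le t\}\le N/V(2tr_0)\le2t. \tag{A.8}
$$

In the coordinates $\theta_jx^{(j)}$, dilate a fixed smooth bump of height 1 to radius $a=\min(1,\delta_i(x))$ and center it at $x$. It vanishes at $x_1,\dots,x_i$. Its squared norm is a constant times the integral of its squared Fourier transform against $(1+|\omega|^2)^{\nu+d/2}$, which is at most $Ca^{-2\nu}$ by scaling. Hence

$$
s_i(x)\ge ca^\nu\ge c\rho\,U_i(x)^{\nu_0}.
$$

With (A.8), this proves (a).

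It also follows from (A.8) that $\int U_i^{-1/2}d\mu\le3$. By successive conditioning, $E\prod_{i<N}U_i(x_{i+1})^{-1/2}\le3^N$. Thus $\prod_{i<N}U_i(x_{i+1})\ge36^{-N}$ with probability at least $1-2^{-N}$. Now (2.3) gives (b).

For (c), take a large constant $A$ with $1<A<N$, and define $r_1$ by $V(r_1)=N/A$. By (A.7), $r_1\le Ar_0$. Cut axis $j$ into $\lceil\theta_j/r_1\rceil$ equal parts. This gives between $N/A$ and $2^dN/A$ congruent boxes.

Let $k_0=\lceil\nu_0\rceil+1$. Cut each box into $J_0^d$ congruent parts, and call the box good if every part contains one of $x_1,\dots,x_n$. On the unit cube, the gradient of a polynomial of degree below $k_0$ is bounded by a constant times its supremum. So, for a large constant $J_0$, the supremum of such a polynomial on a good box is at most twice its largest absolute value at the design points in that box.

By the Hahn–Banach theorem, each $x$ in a good box has weights $v_i$ on those points that reproduce the value at $x$ of every such polynomial, with $\sum_i|v_i|\le2$. Use these weights as a linear predictor in the spectral representation of the process. Taylor's theorem gives

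$$
s_n^2(x)\le C\int\min\{1,(r_1|\omega|)^{2k_0}\}(1+|\omega|^2)^{-\nu-d/2}d\omega\le C\min(1,r_1)^{2\nu}\le CA^{2\nu_0}\rho^2.
$$

A box fails to be good with probability at most $J_0^d\exp\{-A/(3\cdot2^dJ_0^d)\}$. Choose $A$ so that this is at most $\alpha/8$. Moving one point changes the fraction of good boxes by at most $A/N$. The bounded differences inequality gives (c). ∎

**Proof of Theorem 4.** As noted in Section 3, Assumption 2 holds with $\log K\le C\log(mN)$, where the constant depends on $d_0$ and $\nu_0$. Take $\delta=e^{-cN}$ and $n=\lfloor N/2\rfloor$. By (5.2), $\Gamma\le CcN$, and $N$ is large when $c$ is small.

Choose $t$ large and then $c$ small. Theorem 1(ii) gives

$$
\mu\{\Delta>\sqrt2\,t\,\hat\sigma s_n\}\le\alpha/2
$$

with probability at least $1-e^{-cN}$.

For small $c$, parts (b) and (c) of Lemma 3 hold for all members of $\mathcal P_0$ with probability at least $1-2e^{-cN}$. By Lemma 1 and (2.3), all three parts then hold for the fitted $\psi$, with a larger constant and with the number $\rho$ belonging to $\tilde\psi$.

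Part (c) shows that $\Delta\le C\hat\sigma\rho$ outside a set of measure $3\alpha/4$. Combining this with (a) proves (i). Combining it with (b) and (4.1) proves (ii).

For (iii), let $\psi^*$ have smoothness $\nu$, with $\theta_j=1$ for the inputs of $g$ and $\theta_j=0$ for the others. The norm of $H_{\psi^*}$ is equivalent to that of $H^{\nu+d/2}([0,1]^d)$ (Wendland (2005, Chapter 10)). The embedding of this Sobolev space in $L_2$ has singular values of order $j^{-\nu/d-1/2}$ (Edmunds and Triebel (1996, Section 3.3)). Hence $a_j=O(j^{-2\nu/d-1})$ and $R_N=O(N^{-\nu/d-1/2})$. Corollary 1 with $\delta=e^{-cN}$, together with (ii), proves (iii). ∎
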